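\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\bf Short proofs of three characterizations of the weighted center of imputations value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shan and Kang characterized the weighted center of imputations (CIS) value in three ways, among feasible values on all TU-games with players from an infinite universe. We give short proofs of their three theorems under the same hypotheses. For the characterization by additivity, we split a game into pieces on which the axioms fix the payoffs at once, so that neither Harsanyi dividends nor induction is needed. The characterization by subgame order preservation reduces to the fact that numbers with the same sum over every $n$-element subset of an infinite set are all equal. This proof uses the axiom only for coalitions that share exactly one player and have equal residual worths. For the characterization by individual rationality, we condense the original argument.

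\medskip
\noindent{\bf AMS subject classification:} 91A12
\end{abstract}

\section{Introduction}

In a cooperative game with transferable utility (TU-game), each coalition $S$ of a finite player set $N$ has a worth $v(S)$, and the question is how to share $v(N)$. The \emph{weighted center of imputations (CIS) value} of Hou et al.\ \cite{Hou} answers it by means of weights $\alpha_i\in[0,1]$:
\[
CIS^\alpha_i(N,v)=\alpha_i v(\{i\})+\frac{1}{|N|}\Bigl(v(N)-\sum_{j\in N}\alpha_j v(\{j\})\Bigr).
\]
Zero weights give equal division, and unit weights give the CIS value of Driessen and Funaki \cite{DF}. The case of a common weight was axiomatized by Xu, Dai and Shi \cite{Xu}, who used $\alpha$-individual rationality and $\alpha$-dummifying players.

Shan and Kang \cite[Theorems 3.1, 3.2 and 3.4]{SK} proved three characterizations for arbitrary weights. Together these form the main result of their paper, and we prove all three from the definitions. The first, by $\alpha$-individual rationality and equal surplus increment, extends a theorem of Calleja and Llerena \cite{CL}. Its proof in \cite{SK} is already short, and we keep the idea. Our simplifications concern the other two.

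The second characterization uses efficiency, additivity, $\alpha$-symmetry and the $\alpha$-dummifying player property. The proof in \cite{SK} expands a game in unanimity games, which generally have no $\alpha$-dummifying players. It therefore needs two families of auxiliary games, a backward induction on coalition size, and a further computation for singletons. We use instead one piece for each coalition $T$, in which the members of $T$ are symmetric and everyone else is $\alpha$-dummifying. With zero weights this is the decomposition of van den Brink \cite{vdB}, and separating the individual worths follows Casajus and Huettner \cite{CH}; see also \cite[Theorems 3.2 and 4.6]{AM}. What we add is a choice of the singleton pieces that makes their method work for all weights.

The third characterization uses efficiency and $\alpha$-subgame sum-order preservation, and extends results of Navarro \cite{Nav} and of Lowing, Nakada and Navarro \cite{LNN}.\footnote{For \cite{CL,Hou,LNN,Nav} we rely on the account in \cite{SK}, and for \cite{Xu} on its abstract. Our comparisons are with the proofs in \cite{SK}, the only ones we know for arbitrary weights.} Shan and Kang add outside players to form coalitions of equal residual worth. They then combine two kinds of comparison: one of individual payoffs, for coalitions with one common player, and one of payoff sums, for coalitions that differ in one player. We borrow the addition of outside players and the first comparison. Applied to all coalitions of a given size, this comparison shows that a player's payoff does not depend on his partners, and efficiency finishes the proof. The comparison of sums disappears, as do the intermediate proposition and the separate construction for two players.

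Section~\ref{sec:prel} fixes the notation and states the axioms, Section~\ref{sec:ax} contains the proofs, and Section~\ref{sec:concl} records which hypotheses they use.

\section{Preliminaries}\label{sec:prel}

We work in the setting of \cite{SK}. Players come from an infinite set $U$, and weights $\alpha\in[0,1]^U$ are fixed throughout. A \emph{game} $(N,v)$ consists of a nonempty finite set $N\subset U$ and a function $v:2^N\to\R$ vanishing at $\emptyset$. We write $\mathcal G$ for the set of games, and $v|_S$ for the restriction of $v$ to the subsets of $S$. A \emph{value} $\psi$ selects for each game a vector $\psi(N,v)\in\R^N$ that is \emph{feasible}, meaning $\sum_{i\in N}\psi_i(N,v)\le v(N)$.

The \emph{residual worth} of a coalition $S$ is $v^\alpha(S)=v(S)-\sum_{j\in S}\alpha_jv(\{j\})$. In this notation,
\begin{equation}\label{eq:cis}
CIS^\alpha_i(N,v)=\alpha_iv(\{i\})+\frac{v^\alpha(N)}{|N|}.
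\end{equation}
Player $i$ is \emph{$\alpha$-dummifying} if $v^\alpha(S)=0$ whenever $i\in S\subseteq N$. Players $i$ and $j$ are \emph{symmetric} if $v(S\cup\{i\})=v(S\cup\{j\})$ whenever $S\subseteq N\setminus\{i,j\}$. Each axiom below is required for all games.

\medskip
{\bf Efficiency, E.} $\sum_{i\in N}\psi_i(N,v)=v(N)$.

{\bf Additivity, A.} $\psi(N,v+w)=\psi(N,v)+\psi(N,w)$.

{\bf Equal Surplus Increment, ESI.} Adding $t\in\R$ to $v(N)$, with all other worths held fixed, adds $t/|N|$ to each payoff.

{\bf $\alpha$-Individual Rationality, IR$^\alpha$.} If $v^\alpha(N)\ge0$, then $\psi_i(N,v)\ge\alpha_iv(\{i\})$ for each $i\in N$.

{\bf $\alpha$-Symmetry, $\alpha$-S.} Symmetric players $i,j$ have $\psi_i(N,v)-\alpha_iv(\{i\})=\psi_j(N,v)-\alpha_jv(\{j\})$.

{\bf $\alpha$-Dummifying Player Property, $\alpha$-DP.} An $\alpha$-dummifying player $i$ receives $\alpha_iv(\{i\})$.

{\bf $\alpha$-Subgame Sum-Order Preservation, $\alpha$-SSOP.} If $S,T\subseteq N$ are intersecting coalitions of equal size and $v^\alpha(S)\ge v^\alpha(T)$, then
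\[
\sum_{i\in S\cap T}\psi_i(S,v|_S)\ge\sum_{i\in S\cap T}\psi_i(T,v|_T).
\]

\section{Axiomatizations}\label{sec:ax}

The three proofs can be read independently.

\subsection{Characterization by $\alpha$-Individual Rationality and Equal Surplus Increment}

As in \cite{SK}, we pass to a game with no residual worth to share.

\begin{theorem}[{\cite[Theorem 3.1]{SK}}]\label{thm:ir}
$CIS^\alpha$ is the unique value on $\mathcal G$ satisfying \textbf{IR}$^\alpha$ and \textbf{ESI}.
\end{theorem}

\begin{proof}
\textbf{Existence.} Formula \eqref{eq:cis} gives \textbf{IR}$^\alpha$. It also gives \textbf{ESI}: for $|N|\ge2$, adding $t$ to $v(N)$ adds $t$ to $v^\alpha(N)$ and changes no individual worth, while a lone player receives $v(N)$.

\medskip
\textbf{Uniqueness.} Let $\psi$ satisfy both axioms. By \textbf{ESI}, the difference $\psi(N,v)-CIS^\alpha(N,v)$ does not depend on $v(N)$. So we may assume $v^\alpha(N)=0$, by resetting $v(N)$ to $\sum_{j\in N}\alpha_jv(\{j\})$ if $|N|\ge2$, and to $0$ if $|N|=1$. Then \textbf{IR}$^\alpha$ says that $\psi_i(N,v)\ge CIS^\alpha_i(N,v)$ for every $i$. The right-hand sides add up to $v(N)$, so feasibility forces equality.
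\end{proof}

\subsection{Characterization by Additivity, $\alpha$-Symmetry and $\alpha$-Dummifying Players}

Here we choose the decomposition of the game to fit the axioms.

\begin{theorem}[{\cite[Theorem 3.2]{SK}}]\label{thm:add}
$CIS^\alpha$ is the unique value on $\mathcal G$ satisfying \textbf{E}, \textbf{A}, \textbf{$\alpha$-S} and \textbf{$\alpha$-DP}.
\end{theorem}

\begin{proof}
\textbf{Existence.} The payoffs \eqref{eq:cis} are linear in $v$ and add up to $v(N)$. Each exceeds $\alpha_iv(\{i\})$ by the same amount $v^\alpha(N)/|N|$, which is zero if some player is $\alpha$-dummifying.

\medskip
\textbf{Uniqueness.} Given $(N,v)$, define a game $v_T$ on $N$ for each nonempty $T\subseteq N$ by
\[
v_{\{i\}}(S)=\begin{cases}
v(\{i\})&\text{if }S=\{i\},\\
\alpha_iv(\{i\})&\text{if }S\supsetneq\{i\},\\
0&\text{if }i\notin S,
\end{cases}
\qquad\quad
v_T(S)=\begin{cases}
v^\alpha(T)&\text{if }S=T,\\
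0&\text{if }S\ne T
\end{cases}
\quad(|T|\ge2).
\]
These games add up to $v$: their sum is $v(\{i\})$ at $\{i\}$, and is $\sum_{i\in S}\alpha_iv(\{i\})+v^\alpha(S)=v(S)$ at any larger coalition $S$.

By construction, $(v_T)^\alpha(S)=0$ for all $S\ne T$, so every player outside $T$ is $\alpha$-dummifying in $v_T$. Any two members of $T$ are symmetric in $v_T$, since a coalition that omits one of them has worth zero. Thus, if $\psi$ satisfies the axioms, the numbers
\[
\psi_i(N,v_T)-\alpha_iv_T(\{i\}),\qquad i\in N,
\]
vanish outside $T$ by \textbf{$\alpha$-DP}, are equal on $T$ by \textbf{$\alpha$-S}, and add up to $(v_T)^\alpha(N)$ by \textbf{E}. This determines each $\psi(N,v_T)$, and \textbf{A} then determines $\psi(N,v)$.
\end{proof}

\subsection{Characterization by Efficiency and $\alpha$-Subgame Sum-Order Preservation}

We extend the game so that all coalitions of size $|N|$ have the same residual worth.

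\begin{theorem}[{\cite[Theorem 3.4]{SK}}]\label{thm:sop}
$CIS^\alpha$ is the unique value on $\mathcal G$ satisfying \textbf{E} and \textbf{$\alpha$-SSOP}.
\end{theorem}

\begin{proof}
\textbf{Existence.} By \eqref{eq:cis}, $CIS^\alpha$ is efficient. If $|S|=|T|$, each common member's payoff in $S$ minus his payoff in $T$ is $(v^\alpha(S)-v^\alpha(T))/|S|$, which gives \textbf{$\alpha$-SSOP}.

\medskip
\textbf{Uniqueness.} Let $\psi$ satisfy both axioms. One-player games are settled by \textbf{E}, so take $(N,v)$ with $n=|N|\ge2$ and put $r=v^\alpha(N)$. Call an $n$-element subset of $U$ an \emph{$n$-set}. Extend $v$ to all finite subsets of $U$, giving each $n$-set $S\neq N$ the worth $r+\sum_{j\in S\cap N}\alpha_jv(\{j\})$ and all other new coalitions, including the new singletons, the worth $0$. Then $v^\alpha(S)=r$ for every $n$-set $S$.

If two $n$-sets satisfy $S\cap T=\{i\}$, then \textbf{$\alpha$-SSOP}, applied in both directions in the game on $S\cup T$, gives
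\[
\psi_i(S,v|_S)=\psi_i(T,v|_T).
\]
The same equality follows for any two $n$-sets containing $i$: since $U$ is infinite, some third $n$-set meets each of them in $i$ alone. Hence, for each $i\in U$, the number
\[
x_i=\psi_i(S,v|_S)-\alpha_iv(\{i\})
\]
does not depend on the $n$-set $S\ni i$.

By \textbf{E}, $\sum_{i\in S}x_i=r$ for every $n$-set $S$. Replacing $i$ by $j$ in an $n$-set that contains $i$ but not $j$ shows that $x_i=x_j$. So every $x_i$ equals $r/n$, and taking $S=N$ gives $\psi(N,v)=CIS^\alpha(N,v)$.
\end{proof}

\begin{remark}
Propositions 3.3 and 3.5 of \cite{SK} derive two consequences of \textbf{E} and \textbf{$\alpha$-SSOP}, each by its own construction: $\psi_i(N,v)-\alpha_iv(\{i\})$ is independent of $i$, and \textbf{$\alpha$-DP} holds when $|N|\ge3$. We used neither. Both now follow from Theorem~\ref{thm:sop} and \eqref{eq:cis}, for any number of players.
\end{remark}

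\section{Concluding remarks}\label{sec:concl}

The proof of Theorem~\ref{thm:sop} uses only the following special case of \textbf{$\alpha$-SSOP}:
\[
|S|=|T|,\quad S\cap T=\{i\},\quad v^\alpha(S)=v^\alpha(T)
\quad\Longrightarrow\quad \psi_i(S,v|_S)=\psi_i(T,v|_T).
\]
Together with efficiency, this condition therefore already characterizes $CIS^\alpha$ on $\mathcal G$, although it involves neither inequalities nor sums of payoffs. For $n\ge3$ our argument calls on more outside players than the $n-1$ used in \cite{SK}; the infinite universe assumed there supplies them. The proofs of Theorems~\ref{thm:ir} and~\ref{thm:add} stay within one player set. None of the three proofs uses the bounds $0\le\alpha_i\le1$, so the theorems hold for arbitrary real weights.

\begin{thebibliography}{99}

\bibitem{AM} Alonso-Meijide, J.M., Costa, J., Garc\'ia-Jurado, I., Gon\c{c}alves-Dosantos, J.C. On egalitarian values for cooperative games with a priori unions. arXiv:2401.16918.

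\bibitem{CL} Calleja, P., Llerena, F., 2017. Rationality, aggregate monotonicity and consistency in cooperative games: some (im)possibility results. \emph{Social Choice and Welfare} 48, 197--220.

\bibitem{CH} Casajus, A., Huettner, F., 2014. Null, nullifying, or dummifying players: The difference between the Shapley value, the equal division value, and the equal surplus division value. \emph{Economics Letters} 122, 167--169.

\bibitem{DF} Driessen, T., Funaki, Y., 1991. Coincidence of and collinearity between game theoretic solutions. \emph{OR Spektrum} 13, 15--30.

\bibitem{Hou} Hou, D., Han, W., Xu, G., Feng, Y., 2024. A generalization of the CIS value for cooperative cost games. \emph{4OR} 22, 17--30.

\bibitem{LNN} Lowing, D., Nakada, S., Navarro, F., 2025. Sub-game order preservation and values for TU-games. Preprint, hal-05153554.

\bibitem{Nav} Navarro, F., 2025. Cooperative games with types, outside options, and the egalitarian value. \emph{Mathematical Social Sciences} 134, 42--49.

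\bibitem{SK} Shan, E., Kang, L., 2026. Three characterizations of the weighted center of imputations value. arXiv:2606.05582.

\bibitem{vdB} van den Brink, R., 2007. Null or nullifying players: The difference between the Shapley value and equal division solutions. \emph{Journal of Economic Theory} 136, 767--775.

\bibitem{Xu} Xu, G., Dai, H., Shi, H., 2015. Axiomatizations and a noncooperative interpretation of the $\alpha$-CIS value. \emph{Asia-Pacific Journal of Operational Research} 32, 1550031.

\end{thebibliography}

\end{document}
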